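\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Rate}{\mathsf{R}}
\newcommand{\Tot}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\WQ}{\mathtt{WidthQ}}
\newcommand{\SQ}{\mathtt{SignQ}}

\begin{document}

\title{Unbiased compression and distributed mean estimation over arbitrary sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bits are needed to describe a vector from a known set $\K\subset\Rb^d$ so that the receiver obtains an unbiased estimate with variance $\sigma^2$. This task underlies distributed mean estimation, learning with limited communication, and generalization bounds based on description length. Its cost was known up to constants only for special sets, such as the Euclidean ball. We determine the expected number of bits, up to universal constants, for every compact set and every $\sigma$. When $\sigma$ is at least the diameter, the cost is $w(\K)^2/\sigma^2$, where $w$ is the Gaussian width. This cost is attained by a single algorithm that stores no codebook and accesses $\K$ through a nearest-point routine. For smaller $\sigma$, the cost is the metric entropy at scale $\sigma$ plus a localized width term. We then show that averaging independently compressed vectors is order optimal for distributed mean estimation on every set, even against biased and interactive protocols, once the network as a whole sends on the order of $d$ bits. Below this budget, we give bounds that agree up to a squared logarithm of the number of nodes. As consequences, we obtain the minimax rate of communication-limited convex learning for every symmetric convex gradient set, and we show that the mean-square description length of a bounded function class is determined by its Gaussian complexity.
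\end{abstract}

\section{Introduction}
Suppose that a server needs the average of vectors held by many nodes, and that every transmitted bit is expensive. The usual remedy is to have each node send a short random description from which the server forms an unbiased estimate. The errors of different nodes then cancel, so very coarse descriptions suffice. For arbitrary vectors in the unit ball of $\Rb^d$, a variance of $\sigma^2\ge1$ costs on the order of $d/\sigma^2$ bits \cite{suresh,vqsgd,cko}. The vectors that arise in learning, however, are often sparse, of low rank, or determined by a small datapoint. They range over a known set $\K$ that is much smaller than the ball. Given $\K$, how many bits does an unbiased description with variance $\sigma^2$ need, and can some other protocol estimate the average with fewer bits?

The first half of this question also arises in generalization theory. Daniely and Granot \cite{dg19} showed that a function class generalizes if its members have short unbiased descriptions. There, $\K$ is the set of value vectors of the class on a sample, and one would like to know exactly how much this method can certify.

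A natural first attempt is to round the vector to a net of $\K$. This leaves a bias that does not average out, and removing it requires information about all finer scales. Covering numbers control these scales one at a time, and summing the resulting bounds loses logarithmic factors. The loss is unavoidable, since sets with comparable metric entropy can have very different costs (Section~\ref{sec:prelim}).

We let the receiver denoise instead. In each round the node sends a few random signs, which give the receiver the vector plus nearly Gaussian noise, and the receiver projects the result onto $\K$. The noise shrinks from round to round, and stopping at a random round makes the estimate unbiased. Both the variance and the number of bits are governed by one weighted sum of the projection errors. For every set, this sum is bounded by a telescoping series whose value is at most a constant times the Gaussian width.

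We make the following contributions.

$\bullet$ We give an unbiased compressor, $\WQ$, that reaches variance $\sigma^2$ with $O(w(\K)^2/\sigma^2)$ expected bits on every compact set. It is efficient whenever nearest points of $\K$ can be computed efficiently (Theorem~\ref{thm:scheme}).

$\bullet$ We determine the optimal expected number of bits for every compact set and every variance, up to universal constants (Theorem~\ref{thm:rate}).

$\bullet$ We prove that no protocol for mean estimation, even a biased and interactive one, improves on independent unbiased compression by more than a constant factor and $O(d)$ bits in total (Theorem~\ref{thm:dme}). For total budgets below $d$, our general bounds leave a factor of order $\log^2 n$, where $n$ is the number of nodes (Theorem~\ref{thm:small}).

$\bullet$ We derive minimax rates for statistical mean estimation and for convex learning, and a characterization of mean-square description length with no logarithmic loss (Section~\ref{sec:learning}).

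\textbf{Related work:} Unbiased quantizers and their limits have been studied extensively for the Euclidean ball \cite{suresh,qsgd,vqsgd,cko,ssr} and for $\ell_p$ balls \cite{mt}. Hanna et al.\ \cite{hanna} compress gradients that are Lipschitz in a $k$-dimensional datapoint with $O(k\log d)$ bits. They send a coarse description followed by an unbiased correction, and we use this two-stage layout in Theorem~\ref{thm:rate}. The closest general result is due to Daniely and Katzhendler \cite{dk}, who relate the description length of \cite{dg19} to covering numbers, up to logarithmic factors. To our knowledge, no constant-factor characterization was available for general sets. Mean estimation over arbitrary sets has been studied under privacy constraints, using projection, chaining and factorization \cite{ntz,bbns,enu}.

Communication lower bounds for interactive estimation are known for Gaussian, product and discrete models \cite{zdjw,gmn,bgmnw,bho,acst}; see \cite{kim} for a recent application to optimization. Our Lemma~\ref{lem:width} follows the method of \cite{bho,bo}, which combines a bound on Fisher information with the van Trees inequality \cite{gl}. What we add is a hard family, defined for every set, on which this method returns the Gaussian width.

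Several ingredients of $\WQ$ are known. Debiasing by random truncation is due to McLeish \cite{mcleish} and Rhee and Glynn \cite{rg}, and was applied to compression in \cite{dg24,zhl}. Projecting an average of signed Gaussian vectors is standard in one-bit compressed sensing \cite{pvy}, where adaptive refinement has also been used \cite{bfnpw}. The penalized width in our analysis goes back to Chatterjee \cite{chatterjee}. Identities that express the Gaussian width as an integral of projection errors appear in \cite{pz}, and in \cite{zadik}, where they yield a proof of the majorizing measure theorem. Our Lemma~\ref{lem:proj} is a discrete form of these identities that tolerates non-Gaussian perturbations. Other links between chaining and coding are developed in \cite{cr,liu}.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\Bc(x,r)$ for the closed ball, and $[n]=\{1,\dots,n\}$. The symbols $\log$ and $\ln$ denote binary and natural logarithms. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. All maps are Borel, and ties among nearest points or maximizers are broken lexicographically.

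\section{Setup}\label{sec:setup}
Throughout, $\K\subset\Rb^d$ is a compact set of diameter $D>0$ that is known to all parties. The parties share a random variable $U$ that is independent of the data.

\noindent\textbf{Compression.} A compressor maps $(x,U)$ to a binary string $M$, and maps $(M,U)$ to an estimate $\widehat x\in\Rb^d$. For each value of $U$, the possible strings form a prefix-free set, which may consist of the empty string alone. The cost of the compressor is the supremum over $x\in\K$ of the expected length of $M$. We let $\Rate(\K,\sigma)$ be the infimum of the cost over compressors that satisfy
\begin{equation}\label{eq:unbiased}
\E\,\widehat x=x,\qquad \E\|\widehat x-x\|^2\le\sigma^2,\qquad\forall x\in\K .
\end{equation}

\noindent\textbf{Protocols.} Node $i\in[n]$ holds $x_i\in\K$. The nodes write bits, one at a time, on a board that everyone can read. The board and $U$ determine who writes next and when the protocol stops. The bit that is written may also depend on the input of the writer. The output $\widehat\mu$ is a function of the final board $M$ and of $U$. This model includes private randomness and free feedback from a server. The cost is the supremum over inputs of the expected total number of bits. We let $\Tot(\K,n,\epsilon)$ be the infimum of the cost over protocols that satisfy
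\[
\E\Big\|\widehat\mu-\frac1n\sum_{i=1}^nx_i\Big\|^2\le\epsilon^2,\qquad\forall x_1,\dots,x_n\in\K .
\]
The output is not required to be unbiased. Averaging $n$ independent uses of a compressor gives
\begin{equation}\label{eq:average}
\Tot(\K,n,\epsilon)\le n\,\Rate(\K,\epsilon\sqrt n).
\end{equation}
We use two standard facts, both for a fixed value of $U$. The final boards form a prefix-free set, so their entropy is at most their expected length. Also, the inputs that lead to a given final board form a product set, so independent inputs remain independent given the board.

\noindent\textbf{Geometric quantities.} For a standard Gaussian vector $g$, the Gaussian width and its local version are
\[
w(\K)=\E\max_{x\in\K}\ip gx,\quad
w(\K,r)=\sup_{x\in\K}w\big(\K\cap\Bc(x,r)\big).
\]
We abbreviate $w(\K)$ to $w$. Restricting the maximum to the two ends of a diameter shows that
\begin{equation}\label{eq:Dw}
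D\le\sqrt{2\pi}\,w .
\end{equation}
We let $N(\K,r)$ be the least number of balls of radius $r$, centered in $\K$, that cover $\K$. Finally, $\Pi_\K(y)$ denotes a point of $\K$ nearest to $y$. The set $\K$ need not be convex.

\section{Preliminaries and motivation}\label{sec:prelim}

\subsection{Why the Gaussian width appears.}
Call a random vector $Z$ subgaussian if $\E e^{\ip uZ}\le e^{\|u\|^2/2}$ for all $u$. Such a vector has mean zero. The following standard bound (see, e.g., \cite{rz,bho}) limits what a short message reveals about it.

\begin{lemma}\label{lem:info}
If $Z$ is subgaussian and $M$ is a random string from a prefix-free set, with expected length at most $b$, then $\E\|\E[Z|M]\|^2\le(2\ln2)\,b$.
\end{lemma}
\begin{proof}
Let $A$ be an event of positive probability and $u=\E[Z|A]$. By Jensen's inequality,
$e^{\|u\|^2}\le\E[e^{\ip uZ}|A]\le e^{\|u\|^2/2}/\Pr(A)$.
Hence $\|u\|^2\le2\ln(1/\Pr(A))$. Average this over the values of $M$, and bound the entropy of $M$ by $b$ bits.
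\end{proof}

Now let $\K\subseteq\Bc(c,r)$, and take a compressor of cost $b$ that satisfies \eqref{eq:unbiased}. Apply it to the point of $\K$ that maximizes $\ip Z\cdot$, where $Z$ is subgaussian and independent of $U$. By unbiasedness,
\[
\E\max_{x\in\K}\ip Zx=\E\ip Z{\widehat x-c}=\E\ip{\E[Z|M,U]}{\widehat x-c}.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:info} then give
\begin{equation}\label{eq:direct}
\Big(\E\max_{x\in\K}\ip Zx\Big)^2\le(2\ln2)\,b\,(\sigma^2+r^2).
\end{equation}
For Gaussian $Z$ and $\sigma\ge D$, this says that $\Rate(\K,\sigma)\gtrsim w^2/\sigma^2$. Section~\ref{sec:scheme} shows that this bound is attained on every set.

\subsection{Dimension and entropy do not determine the cost.}
\textit{Example 1:} Let $\K\subset\Rb^d$ be the image of the unit ball of $\Rb^k$ under a $1$-Lipschitz map. This describes the gradients of a loss that is smooth in a $k$-dimensional datapoint. The scheme of \cite{hanna} reaches constant variance with messages of length at most $O(k\log d)$. The Sudakov--Fernique inequality \cite{vershynin} gives $w\le\sqrt k$. Our scheme therefore needs only $O(k)$ bits in expectation, however large $d$ is.

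\textit{Example 2:} Take mutually orthogonal subspaces of dimensions $2^j$, $j\in[L]$, where $L\ge4$. Let $\Bc_j$ be the centered ball of radius $2^{-j/2}$ in the $j$-th subspace, and define
\[
\K_\cup=\Bc_1\cup\dots\cup\Bc_L,\qquad \K_+=\Bc_1+\dots+\Bc_L .
\]
Both sets lie in the unit ball. By volume estimates, both have $\log N(\cdot,\delta)\asymp\delta^{-2}$ for $2^{-L/2}\le\delta\le1/4$, and $\log N(\cdot,\delta)\asymp2^L\log(2^{1-L/2}/\delta)$ for smaller $\delta$. Let $g_j$ be the component of $g$ in the $j$-th subspace. Since $\mathrm{Var}\|g_j\|\le1$,
\begin{align*}
w(\K_\cup)&=\E\max_j2^{-j/2}\|g_j\|\le2,\\
w(\K_+)&=\sum\nolimits_j2^{-j/2}\,\E\|g_j\|\asymp L .
\end{align*}
At $\sigma=2$, the first set thus costs $O(1)$ bits and the second costs $\Theta(L^2)$ bits. An optimal scheme has to account for how the scales of a set fit together.

\section{Compression by repeated projection ($\WQ$)}\label{sec:scheme}
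Algorithm~\ref{alg:main} describes one run of $\WQ$. The node and the server maintain a common approximation $y_j\in\K$ of the input $x$. In round $j$, the node describes the residual $x-y_{j-1}$ with the subroutine $\SQ$, and both parties project the updated point onto $\K$. The server finally outputs a rescaled version of the last increment. Table~\ref{tab:sets} lists the resulting costs for some familiar sets.

\begin{algorithm}
\caption{$\WQ(x)$}\label{alg:main}
\begin{algorithmic}
\State Fix any $y_0\in\K$, and let $s_j=4^j/D$ for $j\ge0$.
\State From $U$, draw $J\ge1$ with $\Pr(J=j)=3\cdot4^{-j}$.
\For{$j=1$ \textbf{to} $J$}
\State $\widehat v_j\gets\SQ(x-y_{j-1},s_j)$
\State \textbf{Both parties:} $y_j\gets\Pi_\K(y_{j-1}+\widehat v_j)$
\EndFor
\State \textbf{Server:} output $\widehat x=y_0+\frac{4^J}{3}(y_J-y_{J-1})$.
\State ~
\State \textbf{Define $\SQ(v,s)$:}
\State From $U$, draw fresh independent $g_1,g_2,\ldots\sim N(0,I_d)$.
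\State \textbf{Node:} $k\gets1+\lfloor\frac\pi2s^2\|v\|^2\rfloor$
\State \quad $u\gets v/\|v\|$ (a fixed unit vector if $v=0$)
\State \quad For $i\in[k]$, send $\beta_i=\mathrm{sign}\ip{g_i}u$, followed by
\State \quad one bit that tells whether $i=k$.
\State \textbf{Both parties:} return $\widehat v=\frac1{s\sqrt k}\sum_{i=1}^k\beta_ig_i$.
\end{algorithmic}
\end{algorithm}

\begin{table*}[t]
\caption{The optimal product of bits and variance for $\sigma\ge D$, up to universal constants.}\label{tab:sets}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|}
\hline
\textbf{Set $\K$} & $\sigma^2\,\Rate(\K,\sigma)\asymp w(\K)^2$ & \textbf{Computing $\Pi_\K$}\\ \hline
Unit Euclidean ball & $d$ & Rescaling\\ \hline
Unit $\ell_p$ ball, $1/p+1/q=1$ & $\min\{q,\log(2d)\}\,d^{2/q}$ & Convex program\\ \hline
$k$-sparse vectors in the unit ball & $k\log(2d/k)$ & Hard thresholding and rescaling\\ \hline
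$d_1\times d_2$ matrices of rank $\le r\le\min\{d_1,d_2\}$ and Frobenius norm $\le1$ & $r(d_1+d_2)$ & Truncated SVD and rescaling\\ \hline
Nondecreasing vectors in $[0,d^{-1/2}]^d$ & $1$ & Isotonic regression\\ \hline
\end{tabular}
\end{table*}

\subsection{Residual quantization [$\SQ$]}
$\SQ$ transmits no real number. The number of signs conveys the norm of $v$, and the normalization makes the noise level equal to $1/s$ whatever $v$ is. The next lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:sign}
For every $v\in\Rb^d$ and $s>0$, $\SQ(v,s)$ sends at most $2+\pi s^2\|v\|^2$ bits. On a possibly enlarged probability space, its output can be written as $\widehat v=v+g/s+e$, where $g\sim N(0,I_d)$ and $\E\|e\|^2\le2/s^2$.
\end{lemma}

\subsection{Projection and random stopping}
Fix the input $x\in\K$, and define
\[
\phi(g,s)=\max_{y\in\K}\Big\{\ip g{y-x}-\frac s2\|y-x\|^2\Big\}.
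\]
This function is nonnegative and nonincreasing in $s$, and its expectation over a standard Gaussian $g$ is at most $w$. The following lemma, also proved in Appendix~\ref{app:lemmas}, charges the error of a projection to the decrease of $\phi$ around $s$.

\begin{lemma}\label{lem:proj}
For all $g,e\in\Rb^d$ and $s>0$, the point $y=\Pi_\K(x+g/s+e)$ satisfies
\[
s\|y-x\|^2\le8\big[\phi(g,s/2)-\phi(g,2s)\big]+20s\|e\|^2 .
\]
\end{lemma}

Since $2s_j=s_{j+1}/2$, different rounds are charged to adjacent intervals of $s$. The expected charges telescope, which gives
\begin{equation}\label{eq:key}
\sum_{j\ge0}s_j\,\E\|y_j-x\|^2\le44\,w .
\end{equation}
Round $j$ is reached with probability proportional to $1/s_j$. If reached, it uses about $s_j^2\|y_{j-1}-x\|^2$ bits, and its increment is scaled by a factor proportional to $s_j$. The sum in \eqref{eq:key} therefore controls both the expected length and the variance. Appendix~\ref{app:scheme} proves \eqref{eq:key} and the following theorem.

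\begin{theorem}\label{thm:scheme}
(i) For every $x\in\K$, one run of $\WQ$ sends at most $2220\,w/D$ bits in expectation, and its output satisfies $\E\,\widehat x=x$ and $\E\|\widehat x-y_0\|^2\le147\,Dw$.
(ii) There is a universal constant $C_0$ such that, for every $\sigma>0$, averaging or randomly skipping runs gives a compressor that satisfies \eqref{eq:unbiased} and has cost at most $C_0w^2/\sigma^2$.
\end{theorem}

\begin{remark}[Computation]
A run makes $4/3$ calls to $\Pi_\K$ per party in expectation, and uses $O(d)$ real operations per transmitted bit. Since $w\le D\sqrt d$, any $\sigma\ge D$ is reached with $O(\sqrt d)$ projections and $O(d^2)$ further operations in expectation. The value of $w$ is needed only to choose the number of runs. We have not optimized the constants.
\end{remark}

\begin{remark}[Subgaussian comparison]
Inserting Theorem~\ref{thm:scheme} with $\sigma=r=D$ into \eqref{eq:direct} gives $\E\max_{x\in\K}\ip Zx\lesssim w(\K)$ for every subgaussian $Z$. This is Talagrand's comparison inequality, which is usually derived from the majorizing measure theorem \cite{talagrand}. The proof of Theorem~\ref{thm:scheme} does not use that theorem.
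\end{remark}

\subsection{The cost at every variance}
When $\sigma$ is small compared with $D$, the node can first name a ball of radius $\sigma$ that contains $x$, and then run $\WQ$ on the part of $\K$ inside that ball. This is optimal. Define
\[
\Gamma(\K,\sigma)=\log N(\K,\sigma)+\frac{w(\K,\sigma)^2}{\sigma^2}.
\]

\begin{theorem}\label{thm:rate}
For every compact $\K\subset\Rb^d$ and every $\sigma>0$,
\[
\Rate(\K,\sigma)\asymp\Gamma(\K,\sigma).
\]
In particular, $\Rate(\K,\sigma)\asymp w(\K)^2/\sigma^2$ for $\sigma\ge D$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[No shared randomness]\label{rem:private}
If only the encoder is randomized, then \eqref{eq:unbiased} can still be met with $1+O(w^2/\sigma^2)$ expected bits, and also with $1+O(\Gamma(\K,\sigma))$ expected bits. The construction, given in Appendix~\ref{app:private}, uses the majorizing measure theorem and large codebooks.
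\end{remark}

\begin{remark}[Variable length]
It matters that we count bits in expectation. If $\K$ is the standard basis of $\Rb^d$, an average of one bit per node gives squared error $O(\log(d)/n)$. With exactly one bit from each node, the optimal squared error is of order $d/n$ for large $n$ \cite{bho}. We do not characterize fixed-length codes.
\end{remark}

\section{Distributed mean estimation}\label{sec:dme}
A general protocol has options that a compressor lacks. It may accept some bias, decode all messages jointly, or choose later messages in light of earlier ones. We now show that these options gain little.

\begin{theorem}\label{thm:dme}
There are universal constants $c,C>0$ such that, for every compact $\K\subset\Rb^d$, every $n$ and every $\epsilon>0$,
\[
c\,n\,\Gamma(\K,\epsilon\sqrt n)-d\le\Tot(\K,n,\epsilon)\le C\,n\,\Gamma(\K,\epsilon\sqrt n).
\]
\end{theorem}

The term $d$ is charged once to the whole network. For instance, if $n\ge D^2/\epsilon^2$ and $w^2/\epsilon^2\ge2d/c$, then
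\[
\Tot(\K,n,\epsilon)\asymp w(\K)^2/\epsilon^2 .
\]
The proof, in Appendix~\ref{app:main}, rests on two lemmas, one for each term of $\Gamma$. For the first, we give each node the point that maximizes a Gaussian linear functional, and we let these functionals share an unknown mean. For the second, we split the nodes into groups and give each group an independent point of a packing. Both lemmas are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:width}
Let $\Lc\subset\Rb^d$ be compact. Consider a protocol with any number of nodes and cost at most $b$ on inputs from $\Lc$. There is a distribution on $\Lc$, with mean $\mu$, such that on independent inputs from this distribution
\[
\E\|\widehat\mu-\mu\|^2\ge\frac{w(\Lc)^2}{3b+2d}.
\]
\end{lemma}

\begin{lemma}\label{lem:pack}
For every $k\in[n]$,
\[
\Tot(\K,n,\epsilon)\ge\frac k2\log N(\K,16\epsilon\sqrt k).
\]
\end{lemma}

Some additive term is necessary in Theorem~\ref{thm:dme}. On the unit ball with $\epsilon=2$, no communication is needed, although $n\Gamma\asymp d$. To treat such small budgets, define
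\[
\Psi(\K,n,\epsilon)=\max_{k\in[n]}\;k\log N(\K,\epsilon\sqrt k).
\]
The following bounds, proved in Appendix~\ref{app:main}, do not involve the dimension.

\begin{theorem}\label{thm:small}
For every compact $\K$, every $n$ and every $\epsilon>0$,
\begin{align*}
\Tot(\K,n,\epsilon)&\ge\tfrac12\Psi(\K,n,16\epsilon),\\
\Tot(\K,n,\epsilon)&\le\big(8+\tfrac12\log^2n\big)\Psi(\K,n,\epsilon/3).
\end{align*}
\end{theorem}

\begin{remark}[Budgets below $d$]
Suppose that $w^2\lesssim D^2\log N(\K,c_1D)$ for a constant $c_1\in(0,1)$, as is the case for the ball, for sparse vectors and for low-rank matrices. Let $\epsilon\le c_1D/16$ and $n\ge D^2/\epsilon^2$. Lemma~\ref{lem:pack} with $k=\lfloor(c_1D/16\epsilon)^2\rfloor$ then gives $\Tot\asymp w^2/\epsilon^2$ with no condition on $d$. For general sets, the exact order of $\Tot$ below $d$ bits remains open.
\end{remark}

\section{Consequences for learning}\label{sec:learning}
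\noindent\textbf{Estimation and convex learning.} We consider two statistical problems with $n$ nodes and protocols of cost at most $b$. In \emph{mean estimation}, the inputs are drawn independently from an unknown distribution on $\K$, and the loss is the squared distance to its mean. In \emph{convex learning}, each node holds a convex function on the unit ball that has a subgradient in $\K$ at every point. These functions are drawn independently from an unknown distribution with mean function $F$. The protocol outputs a point $\widehat u$ of the unit ball, and the loss is $F(\widehat u)-\min F$. A node may transmit any information about its function, and not only gradients.

\begin{corollary}\label{cor:learn}
Let $b\ge d$.
(i) For every compact $\K$, the minimax risk of mean estimation is of order
\[
\frac{D^2}n+\frac{w(\K)^2}b .
\]
(ii) For every compact convex $\K$ with $\K=-\K$, the minimax risk of convex learning is of order
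\[
\frac D{\sqrt n}+\frac{w(\K)}{\sqrt b}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:learn}. In this range of budgets, an average of order $(w/D)^2$ bits per node is necessary and sufficient to match the uncompressed rates. For the Euclidean ball this is the known threshold of order $d$ \cite{mt}.

\noindent\textbf{Description length.} Let $\mathcal F$ be a class of functions with values in $[-1,1]$, and fix a sample $z_1,\dots,z_m$. Its Gaussian complexity is
$G=\frac1m\E\sup_{f\in\mathcal F}\sum_ig_if(z_i)$.
Consider schemes that encode each $f\in\mathcal F$ by a random binary string, from which a deterministic decoder produces $\widehat f$ with
\[
\E\widehat f(z_i)=f(z_i)\quad\forall i,\qquad\frac1m\sum_{i=1}^m\mathrm{Var}\,\widehat f(z_i)\le1 .
\]
The \emph{mean-square description length} $A$ is the infimum, over such schemes, of the largest expected length.

\begin{corollary}\label{cor:adl}
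For every such class and every sample, $1+A\asymp1+mG^2$.
\end{corollary}
\begin{proof}
The vectors $m^{-1/2}(f(z_i))_{i\in[m]}$ lie in the unit ball and form a set of width $G\sqrt m$. Remark~\ref{rem:private}, applied to the closure of this set, gives the upper bound on $A$. Conversely, a string of length $\ell$ has a prefix-free encoding of length $2\ell+1$. Applying \eqref{eq:direct} to finite subsets, with $\sigma=r=1$, gives $mG^2\le(4\ln2)(2A+1)$.
\end{proof}

The approximate description length of \cite{dg19}, in the form stated in \cite{dg24}, bounds the variance at every sample point and is therefore at least $A$. For bounded classes, Corollary~\ref{cor:adl} thus removes the factor $\log m$ from the generalization theorem of those papers. It also shows that, with the variance averaged over the sample, description length can certify every bound on Gaussian complexity down to order $m^{-1/2}$. We do not claim this converse for the pointwise definition.

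\appendices

\section{Proofs of Lemmas~\ref{lem:sign} and~\ref{lem:proj}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:sign}]
The message has $2k\le2+\pi s^2\|v\|^2$ bits. Write $g_i=\xi_iu+g_i^\perp$, with $g_i^\perp$ orthogonal to $u$. The signs $\beta_i$ depend only on the $\xi_i$, which are independent of the $g_i^\perp$. Hence $h=k^{-1/2}\sum_i\beta_ig_i^\perp$ is a standard Gaussian vector in $u^\perp$. Let $\xi_0\sim N(0,1)$ be independent of everything else, and put $g=h+\xi_0u$. Then $g\sim N(0,I_d)$ and $\widehat v=v+g/s+e$, where
\[
e=\frac1s\Big(\frac1{\sqrt k}\sum_{i=1}^k|\xi_i|-s\|v\|-\xi_0\Big)u .
\]
The expression in parentheses has variance $2-2/\pi$ and mean $\sqrt{2k/\pi}-s\|v\|$. The choice of $k$ gives
\[
s^2\|v\|^2\le2k/\pi\le s^2\|v\|^2+2/\pi ,
\]
so this mean lies in $[0,\sqrt{2/\pi}]$. Thus $\E\|e\|^2\le2/s^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
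Expanding the squared distance shows that $y$ maximizes, over $z\in\K$, the function
\[
Q(z)=\ip g{z-x}+s\ip e{z-x}-\frac s2\|z-x\|^2 .
\]
Since $\ip e{z-x}\ge-\frac12\|z-x\|^2-\frac12\|e\|^2$ for every $z$,
\[
Q(y)=\max_{z\in\K}Q(z)\ge\phi(g,2s)-\frac s2\|e\|^2 .
\]
Since $\ip e{y-x}\le\frac18\|y-x\|^2+2\|e\|^2$,
\begin{align*}
Q(y)&\le\ip g{y-x}-\frac{3s}8\|y-x\|^2+2s\|e\|^2\\
&\le\phi(g,s/2)-\frac s8\|y-x\|^2+2s\|e\|^2 .
\end{align*}
Combining the two bounds and multiplying by $8$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:scheme}}\label{app:scheme}
Fix $x\in\K$. For the analysis, continue the recursion for $y_j$ for all $j\ge1$. This sequence is independent of $J$. Let $\alpha_j=\E\|y_j-x\|^2$ and $S=\sum_{j\ge0}s_j\alpha_j$. Let $\Phi(s)=\E\,\phi(g,s)$ for $g\sim N(0,I_d)$, so that $0\le\Phi\le w$.

\textbf{1) Proof of \eqref{eq:key}.} Condition on the rounds before round $j$. By Lemma~\ref{lem:sign},
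\[
y_{j-1}+\widehat v_j=x+g/s_j+e ,
\]
where $g$ is conditionally standard Gaussian and $e$ has conditional second moment at most $2/s_j^2$. Lemma~\ref{lem:proj} holds for every pair $(g,e)$, so their dependence is irrelevant. Taking expectations,
\[
s_j\alpha_j\le8\big[\Phi(s_j/2)-\Phi(s_{j+1}/2)\big]+\frac{40}{s_j},\qquad j\ge1 .
\]
The brackets sum to at most $w$. Also $\sum_{j\ge1}1/s_j=D/3$ and $s_0\alpha_0\le D$. With \eqref{eq:Dw}, we get $S\le8w+43D/3\le44w$.

\textbf{2) Unbiasedness.} We have $\alpha_j\le S/s_j$, which decays geometrically. Hence $\sum_j\E\|y_j-y_{j-1}\|<\infty$ and $\E y_j\to x$. It follows that
\[
\E\,\widehat x=y_0+\sum_{j\ge1}\E[y_j-y_{j-1}]=x .
\]

\textbf{3) Second moment.} Using $4^j=Ds_j$ and $s_j=4s_{j-1}$,
\begin{align*}
\E\|\widehat x-y_0\|^2&=\frac D3\sum_{j\ge1}s_j\,\E\|y_j-y_{j-1}\|^2\\
&\le\frac{2D}3\sum_{j\ge1}s_j(\alpha_j+\alpha_{j-1})\\
&\le\frac{10}3DS\le147\,Dw .
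\end{align*}

\textbf{4) Number of bits.} Round $j$ is performed with probability $4^{1-j}=1/(Ds_{j-1})$. By Lemma~\ref{lem:sign}, the expected length is at most
\[
\sum_{j\ge1}4^{1-j}\big(2+\pi s_j^2\alpha_{j-1}\big)=\frac83+\frac{16\pi S}D\le2220\,\frac wD ,
\]
where the last step uses \eqref{eq:Dw}. Given $U$, the message consists of $J$ self-delimiting blocks, so the code is prefix-free. This proves (i).

\textbf{5) Reaching a given variance.} Let $V=147Dw$. If $\sigma^2\le V$, average $\lceil V/\sigma^2\rceil$ independent runs. If $\sigma^2>V$, toss a shared coin with success probability $q=V/\sigma^2$. On success, perform one run and output $y_0+(\widehat x-y_0)/q$. On failure, send nothing and output $y_0$. In both cases \eqref{eq:unbiased} holds, and the expected number of runs is at most $2V/\sigma^2$. This proves (ii) with $C_0=2\cdot147\cdot2220$. \hfill$\square$

\section{Proofs of Lemmas~\ref{lem:width} and~\ref{lem:pack}}\label{app:lower}
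\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $n$ be the number of nodes, and let $\theta,\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\Rb^d$. Put $g_i=\theta+\xi_i$, and give node $i$ the point $x_i\in\Lc$ that maximizes $\ip{g_i}\cdot$. Given $\theta$, the inputs are independent and identically distributed. Call their mean $\mu_\theta$. It suffices to prove the bound on average over $\theta$, and we may assume that $\E\|\widehat\mu\|^2<\infty$.

Let $\zeta=\sum_i\xi_i-\theta$. This Gaussian vector is uncorrelated with every $g_i$. It is therefore independent of $(g_1,\dots,g_n,U)$, and $\E\ip{\widehat\mu}\zeta=0$. Moreover, $\E\ip{\mu_\theta}{\xi_i}=0$, $\E[\theta|g_1]=g_1/2$, and $g_1\sim N(0,2I_d)$. Hence
\begin{align}
\E\ip{\widehat\mu-\mu_\theta}\zeta&=\E\ip{\mu_\theta}\theta=\E\ip{x_1}\theta\nonumber\\
&=\tfrac12\E\ip{x_1}{g_1}=w(\Lc)/\sqrt2 .\label{eq:corr}
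\end{align}
The vector $\widehat\mu-\mu_\theta$ is a function of $W=(\theta,U,M)$. We may thus replace $\zeta$ in \eqref{eq:corr} by
\[
\E[\zeta|W]=\sum\nolimits_i\bar\xi_i-\theta,\qquad\bar\xi_i=\E[\xi_i|W].
\]
By the product property of protocols, the $\xi_i$ are independent given $W$. So $\E\ip{\bar\xi_i}{\bar\xi_j}=\E\ip{\xi_i}{\xi_j}=0$ for $i\ne j$. Also $\E\ip{\bar\xi_i}\theta=\E\ip{\xi_i}\theta=0$. Therefore
\[
\E\|\E[\zeta|W]\|^2=\sum\nolimits_i\E\|\bar\xi_i\|^2+d\le(2\ln2)\,b+d .
\]
The inequality is Lemma~\ref{lem:info}, applied for each fixed $(\theta,U)$ to the standard Gaussian vector $(\xi_1,\dots,\xi_n)\in\Rb^{nd}$ and then averaged. The Cauchy--Schwarz inequality in \eqref{eq:corr} now gives
\[
w(\Lc)^2\le\big((4\ln2)\,b+2d\big)\,\E\|\widehat\mu-\mu_\theta\|^2 ,
\]
and $4\ln2<3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Let $\delta=16\epsilon\sqrt k$, and let $\mathcal S\subseteq\K$ be a maximal set with pairwise distances greater than $\delta$. Then $|\mathcal S|\ge N(\K,\delta)$, and we may assume that $|\mathcal S|\ge2$. Let $X_1,\dots,X_k$ be independent and uniform on $\mathcal S$. Form $k$ disjoint groups of $\lfloor n/k\rfloor$ nodes, and give $X_j$ to every node in group $j$. Give the remaining nodes a fixed point. The average input equals a constant plus $a\sum_jX_j$, where $a=\lfloor n/k\rfloor/n\ge1/(2k)$.

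Take a protocol with mean squared error at most $\epsilon^2$. Given $(M,U)$, the $X_j$ remain independent. Writing $v_j=\E\|X_j-\E[X_j|M,U]\|^2$, we obtain $\epsilon^2\ge a^2\sum_jv_j$, and so $\frac1k\sum_jv_j\le4k\epsilon^2$.

Decode $X_j$ as the point of $\mathcal S$ nearest to $\E[X_j|M,U]$. By Markov's inequality, this fails with probability at most $4v_j/\delta^2$. The average failure probability is thus at most $1/16$. Fano's inequality and concavity of the binary entropy $h_2$ give
\[
\frac1k\sum_jH(X_j|M,U)\le h_2\big(\tfrac1{16}\big)+\frac{\log|\mathcal S|}{16}\le\frac{\log|\mathcal S|}2 ,
\]
because $h_2(1/16)<0.34$. The cost is therefore at least
\[
H(M|U)\ge I(X_1,\dots,X_k;M|U)\ge\frac k2\log|\mathcal S| .\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:rate}, \ref{thm:dme} and~\ref{thm:small}}\label{app:main}
We use that $\lceil\log N\rceil\le2\log N$ for every positive integer $N$. We also use Sudakov's inequality \cite{vershynin}: for every compact $\Lc$ and every $r>0$,
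\begin{equation}\label{eq:sudakov}
\log N(\Lc,r)\lesssim w(\Lc)^2/r^2 .
\end{equation}

\textbf{1) Upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:dme}.} Fix a smallest cover of $\K$ by balls of radius $\sigma$ centered in $\K$. The node names a center $z$ with $x\in\Bc(z,\sigma)$, using at most $2\log N(\K,\sigma)$ bits. If $\K\cap\Bc(z,\sigma)$ is a single point, we are done. Otherwise the node applies Theorem~\ref{thm:scheme}(ii) to this set, at cost at most $C_0w(\K,\sigma)^2/\sigma^2$. Hence $\Rate\lesssim\Gamma$, and \eqref{eq:average} gives the upper bound on $\Tot$.

\textbf{2) Lower bound in Theorem~\ref{thm:dme}.} Let $\sigma=\epsilon\sqrt n$, and take a protocol of cost $b$ with mean squared error at most $\epsilon^2$. Lemma~\ref{lem:pack} with $k=n$ gives
\begin{equation}\label{eq:low1}
n\log N(\K,16\sigma)\le2b .
\end{equation}
Next, let $z\in\K$ and $\Lc=\K\cap\Bc(z,16\sigma)$. For independent inputs from a distribution on $\Lc$ with mean $\mu$, the average input has mean squared distance at most $(16\sigma)^2/n=(16\epsilon)^2$ from $\mu$. Hence $\E\|\widehat\mu-\mu\|^2\le(17\epsilon)^2$. Applying Lemma~\ref{lem:width} and taking the supremum over $z$,
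\begin{equation}\label{eq:low2}
n\,w(\K,16\sigma)^2/\sigma^2\le289\,(3b+2d).
\end{equation}
Finally, cover $\K$ at radius $16\sigma$, and cover each resulting piece at radius $\sigma$. By \eqref{eq:sudakov} and the monotonicity of $w(\K,\cdot)$,
\[
\Gamma(\K,\sigma)\lesssim\log N(\K,16\sigma)+w(\K,16\sigma)^2/\sigma^2 .
\]
Together with \eqref{eq:low1} and \eqref{eq:low2}, this gives $n\,\Gamma(\K,\sigma)\lesssim b+d$, as claimed.

\textbf{3) Lower bound in Theorem~\ref{thm:rate}.} Fix $\sigma$ and put $\epsilon=\sigma/\sqrt n$. By \eqref{eq:average} and the previous step, $\Rate(\K,\sigma)\ge c\,\Gamma(\K,\sigma)-d/n$. Let $n\to\infty$. For $\sigma\ge D$, we have $N(\K,\sigma)=1$ and $w(\K,\sigma)=w(\K)$, which gives the last claim of the theorem.

\textbf{4) Proof of Theorem~\ref{thm:small}.} The lower bound is Lemma~\ref{lem:pack}. For the upper bound, put $\eta=\epsilon/3$, $L=\lfloor\frac12\log n\rfloor$ and $\Psi=\Psi(\K,n,\eta)$. For $0\le j\le L$, let $\Nc_j\subseteq\K$ be the set of centers of a smallest cover at radius $2^j\eta$. Then $4^j\log|\Nc_j|\le\Psi$. Let $\pi_0(x)$ be the point of $\Nc_0$ nearest to $x$, and let $\pi_{j+1}(x)$ be the point of $\Nc_{j+1}$ nearest to $\pi_j(x)$. Thus $\pi_j(x)$ determines $\pi_{j+1}(x)$, and they are at distance at most $2^{j+1}\eta$.

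Every node sends $\pi_L(x_i)$, and the server averages these points. As $n<4^{L+1}$, this takes at most $8\Psi$ bits. For each node $i$ and each $j<L$, an independent shared coin with success probability $q_j=\min\{1,L4^j/n\}$ decides whether the node also sends $\pi_j(x_i)$. If it does, the server adds $(\pi_j(x_i)-\pi_{j+1}(x_i))/(nq_j)$ to its estimate.

Each level $j<L$ costs at most $2L\Psi$ bits in expectation. It adds no variance if $q_j=1$, and otherwise adds at most $4^{j+1}\eta^2/(nq_j)=4\eta^2/L$. The mean of the estimate is $\frac1n\sum_i\pi_0(x_i)$, which is within $\eta$ of the target. The mean squared error is thus at most $5\eta^2\le\epsilon^2$, and the cost is at most $(8+2L^2)\Psi$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:learn}}\label{app:learn}
\textbf{1) Upper bounds.} Each node uses Theorem~\ref{thm:scheme}(ii) with $\sigma^2=C_0w^2n/b$, so the total cost is at most $b$. For mean estimation, the average of the estimates has risk at most $(D^2+\sigma^2)/n$. For convex learning, run $n$ steps of projected stochastic gradient descent, in which node $i$ compresses a subgradient at the $i$-th iterate. The stochastic subgradients are unbiased and have second moment at most $D^2+\sigma^2$. The averaged iterate therefore has excess risk $O(\sqrt{(D^2+\sigma^2)/n})$ \cite[Theorem 6.1]{bubeck}.

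\textbf{2) Lower bound in (i).} Lemma~\ref{lem:width} gives $w^2/(5b)$. Distributions supported on the two ends of a diameter give order $D^2/n$, by the classical bound for estimating a Bernoulli parameter.

\textbf{3) Lower bound in (ii), in terms of $D$.} We use the functions $u\mapsto-\ip xu$ with $x\in\K$. If $x$ has mean $\mu$, the loss of $\widehat u$ is $\|\mu\|-\ip\mu{\widehat u}$. Fix a protocol of cost at most $b$, and let $\rho$ be its worst-case risk on these functions.

By symmetry, $\K$ contains a point $z$ of norm $D/2$. Put $t=\min\{n,b\}\ge1$ and $\tau=1/(3\sqrt t)$. Let $P_\pm$ be the distributions on $\{z,-z\}$ with means $\pm\tau z$. Their Kullback--Leibler divergence is at most $3\tau^2$ nats. Reveal the input of each node when it first writes. The output is a function of $U$ and the revealed inputs, and their expected number is at most $t$. By the chain rule, the two laws of the output have divergence at most $3\tau^2t=1/3$. By Pinsker's inequality, their total variation distance is less than $1/2$. The two losses of any output are nonnegative and sum to $\tau D$. Hence
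\begin{equation}\label{eq:rhoD}
\rho\ge\frac{\tau D}4=\frac D{12\sqrt{\min\{n,b\}}} .
\end{equation}

\textbf{4) Lower bound in (ii), in terms of $w$.} We turn the learning protocol into a mean estimator. There are three stages, each with fresh nodes.

First, use step 1 with $\lceil D^2b/w^2\rceil$ nodes and cost at most $b$, and project the result onto $\K$. This gives $\mu_1\in\K$ such that $v=\mu-\mu_1$ satisfies $\E\|v\|^2\le(1+C_0)w^2/b$.

Second, run the learning protocol on the inputs $(x_i-\mu_1)/2$, which lie in $\K$ and have mean $v/2$. Given the first stage, its output satisfies $\E[\|v\|-\ip v{\widehat u}]\le2\rho$.

Third, let each of $\lceil b\rceil$ nodes round $\ip{x_i}{\widehat u}$ to $\pm D/2$ without bias and send one bit. Averaging and subtracting $\ip{\mu_1}{\widehat u}$ gives an unbiased estimate $a$ of $\ip v{\widehat u}$, with variance at most $D^2/(4b)$. Output $\mu_2=\mu_1+a\widehat u$.

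Since $\|\widehat u\|\le1$,
\begin{align*}
\|v-\ip v{\widehat u}\widehat u\|^2&\le\|v\|^2-\ip v{\widehat u}^2\\
&\le2\|v\|\big(\|v\|-\ip v{\widehat u}\big).
\end{align*}
Taking expectations, and using $D^2/(4b)\le36\rho^2$ from \eqref{eq:rhoD},
\[
\E\|\mu_2-\mu\|^2\le4\rho\sqrt{1+C_0}\,\frac w{\sqrt b}+36\rho^2 .
\]
The three stages have total cost at most $4b$. By Lemma~\ref{lem:width}, the left side is at least $w^2/(14b)$ for some distribution on $\K$. This forces $\rho\gtrsim w/\sqrt b$, which together with \eqref{eq:rhoD} proves (ii). \hfill$\square$

\section{Proof of the claim in Remark~\ref{rem:private}}\label{app:private}
The majorizing measure theorem \cite{talagrand} provides sets $\Nc_j\subseteq\K$, with $|\Nc_0|=1$ and $|\Nc_j|\le2^{2^j}$, such that
\[
\sup_{x\in\K}\sum_{j\ge0}2^{j/2}\,\mathrm{dist}(x,\Nc_j)\lesssim w(\K).
\]
Let $\pi_j$ be the point of $\Nc_j$ nearest to $x$, and let $\Delta_j=\pi_j-\pi_{j-1}$. Then $x=\pi_0+\sum_{j\ge1}\Delta_j$ and $\sum_{j\ge1}2^{j/2}\|\Delta_j\|\lesssim w$.

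The encoder picks level $j\ge1$ with probability $p_j=2^{-j/2}\|\Delta_j\|/(3D)$. These numbers sum to less than one, and the remaining probability goes to level $0$. The encoder sends the level in unary. For $j\ge1$ it also sends the indices of $\pi_j$ and $\pi_{j-1}$, using at most $3\cdot2^j$ bits in all. From these the decoder computes $\Delta_j$ and $p_j$, and outputs $\pi_0+\Delta_j/p_j$. At level $0$ it outputs $\pi_0$.

The output is unbiased. Its second moment about $\pi_0$ is $3D\sum_j2^{j/2}\|\Delta_j\|\lesssim Dw$. The expected length is at most $1+D^{-1}\sum_j2^{j/2}\|\Delta_j\|\lesssim w/D$. These are the guarantees of Theorem~\ref{thm:scheme}(i), up to constants. Step 5 of Appendix~\ref{app:scheme} and step 1 of Appendix~\ref{app:main} now apply, with one extra bit to announce the outcome of the coin. \hfill$\square$

\end{document}
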